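# The exact pointwise minimax risk in decompounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the density of the summands of a Poisson sum at a point, from $n$ nonzero observations of the sum. For every fixed intensity and every Hölder class of smoothness $\beta>0$, with no condition on the tails, we show that $n^{2\beta/(2\beta+1)}$ times the minimax mean squared error converges. The limit is expressed through a constant of the Gaussian white noise model that depends only on $\beta$. One estimator, which uses the smoothness and radius of the class, attains the limit both globally and locally around every density. For $\beta=2$ and estimation at the origin, the loss of efficiency caused by compounding is found explicitly.

*Keywords:* asymptotic normality; decompounding; exact minimax constant; kernel estimation

## 1. Introduction

Let $Y_1,Y_2,\dots$ be independent with density $f$, let $N$ be an independent Poisson variable with mean $\lambda$, and put
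$$X=\sum_{j=1}^N Y_j .$$
In insurance, $X$ is the total claim of one period and $f$ is the claim size density. We use the sampling scheme of van Es, Gugushvili and Spreij [15]: copies of $X$ are observed until the time $T_n$ of the $n$th nonzero value. The intensity $\lambda$ is known, except in Section 3. Write $a=e^\lambda-1$ and $\phi_\mu(t)=\int e^{ity}\mu(dy)$. The nonzero observations $Z_1,\dots,Z_n$ have density $g=g_f$, where
$$g=\frac1a\sum_{k\ge1}\frac{\lambda^k}{k!}f^{*k},\qquad 1+a\phi_g=e^{\lambda\phi_f}.\tag{1.1}$$

Buchmann and Grübel [1] estimated the distribution function of the $Y_j$. A kernel type estimator of $f$ was introduced in [15]. For a fixed density satisfying smoothness and integrability conditions, it was shown to be asymptotically normal, with variance proportional to
$$v_f(x)=\frac{(e^\lambda-1)^2}{\lambda^2}\,g_f(x).$$
For twice differentiable densities and $\lambda<\log2$, the same authors [16] bounded the minimax mean squared error below by a multiple of $n^{-4/5}$. They conjectured that their estimator attains this order.

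Later work has established rates of convergence. Kappus [8] treats pointwise estimation of Lévy densities under moment conditions. Duval and Kappus [4] obtain adaptive $L^2$ rates, up to a logarithm, under a fourth moment condition. Coca [2] obtains adaptive minimax $L^p$ rates under tail conditions, which for $p\ge2$ amount to a logarithmic moment. Nguyen [13] proves the minimax $L^2$ rate for compactly supported jumps and $\lambda<\pi/2$. None of these results identifies the constant in the minimax risk.

Our main result does so for the pointwise risk. For every $\lambda>0$, and for the class $\mathcal F$ of all densities with Hölder smoothness $\beta$ and constant $L$,
$$\lim_{n\to\infty}n^{\frac{2\beta}{2\beta+1}}\inf_{f_n}\sup_{f\in\mathcal F}\mathrm E_f[f_n(x)-f(x)]^2=\rho_\beta L^{\frac2{2\beta+1}}\Big(\sup_{f\in\mathcal F}v_f(x)\Big)^{\frac{2\beta}{2\beta+1}}.$$
Here $\rho_\beta$ is a white noise constant, defined in Section 2, which we do not evaluate. It cancels when decompounding is compared with direct observation of the $Y_j$.

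The comparison of density estimation with a rescaled white noise model goes back to Donoho and Liu [3] and Low [11]. A constant governed by the largest local variance in the class appears in Korostelev and Nussbaum [9], for direct observations and uniform loss. To use these ideas here we need an estimator that is asymptotically linear uniformly over $\mathcal F$.

The estimator of [15] inverts (1.1) by following the logarithm of an empirical curve continuously. Since $\mathcal F$ is not tight, the oscillation of that curve is not controlled uniformly. We therefore use a different construction and make no claim about the original estimator. Let
$$\phi_{emp}(t)=\frac1n\sum_{j=1}^ne^{itZ_j},\qquad \psi_n=1+a\phi_{emp},\qquad \|u\|_\tau^2=\int_{-\tau}^{\tau}|u(t)|^2dt,$$
and let $h>0$ be a bandwidth.

*Step 1: a minimum distance fit.* Enumerate the finitely supported probability measures $Q$ with rational atoms and weights. Take the first one for which $\|e^{\lambda\phi_Q}-\psi_n\|_{2/h}$ is within $(nh)^{-1/2}$ of its infimum over the list, and call its characteristic function $\tilde\phi$. Fits of this type were used for Lévy processes by Neumann and Reiß [12].

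*Step 2: correction and smoothing.* Let $w$ be a real, continuous, integrable function with $\phi_w$ supported in $[-1,1]$. We make one Newton step, as in Le Cam's one-step method, and invert:
$$\hat\phi=\tilde\phi+\frac{\psi_ne^{-\lambda\tilde\phi}-1}{\lambda},\qquad \hat f_{nh}(x)=\frac1{2\pi}\int e^{-itx}\phi_w(ht)\hat\phi(t)\,dt.\tag{1.2}$$
The estimator is real-valued, because $\hat\phi(-t)=\overline{\hat\phi(t)}$. It needs no truncation.

Section 2 states the results. Section 3 discusses an unknown intensity and computation. The proofs are in Section 4.

## 2. Asymptotic properties of the estimator

Fix $\beta,L>0$. Let $l$ be the largest integer strictly below $\beta$, and put $\gamma=2\beta/(2\beta+1)$.

**Definition 2.1.** A function $p:\mathbb R\to\mathbb R$ belongs to $\mathcal H(\beta,L)$ if it is $l$ times differentiable and $|p^{(l)}(y)-p^{(l)}(z)|\le L|y-z|^{\beta-l}$ for all $y,z$.

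**Condition F.** The density $f$ belongs to $\mathcal F$, the set of all probability densities in $\mathcal H(\beta,L)$.

**Condition W.** The function $w$ is as in Step 2. Moreover $\int w=1$, $\int|u|^\beta|w(u)|du<\infty$, and $\int u^jw(u)du=0$ for $1\le j\le l$.

**Condition H.** The bandwidth satisfies $h\to0$ and $nh\to\infty$.

The first lemma shows that Step 1 finds the right branch of the logarithm at most frequencies, whatever the jump distribution.

**Lemma 2.1.** *Let $\nu_1,\nu_2$ be measures on $\mathbb R$ of mass at most $\Lambda>0$, and let $k=\lceil8\Lambda/\pi\rceil$. For every $\tau>0$,*
$$\|\phi_{\nu_1}-\phi_{\nu_2}\|_\tau\le\frac\pi2e^\Lambda(1+9k^24^k)\,\|e^{\phi_{\nu_1}}-e^{\phi_{\nu_2}}\|_{2\tau}.$$

The proof shows that a Fourier transform which is nearly integer-valued in mean square is nearly constant. This principle, and the combination of pigeonholing over scales with an intermediate value argument, are familiar from work on the Littlewood problem and the idempotent theorem [6, 7]. Our argument is self-contained.

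Write $w_h=h^{-1}w(\cdot/h)$ and $g_{nh}(x)=n^{-1}\sum_jw_h(x-Z_j)$.

**Proposition 2.1.** *Let $w$ be as in Step 2. For every bounded density $f$ and all $n,h,x$,*
$$\hat f_{nh}(x)=w_h*f(x)+\frac a\lambda\big(g_{nh}(x)-\mathrm E[g_{nh}(x)]\big)+r_{nh}(x),$$
*where $|\mathrm E[r_{nh}(x)]|\le C/(nh)$ and*
$$\big(\mathrm E[r_{nh}(x)^4]\big)^{1/4}\le C\Big(\frac1{nh}+\frac{\|f\|_\infty}{\sqrt n}\Big).\tag{2.1}$$
*The constant $C$ depends only on $\lambda$ and $w$.*

This gives the bias and the variance.

**Proposition 2.2.** *Under Conditions F, W and H, uniformly in $f\in\mathcal F$ and $x\in\mathbb R$,*
$$\mathrm E[\hat f_{nh}(x)]-f(x)=O\Big(h^\beta+\frac1{nh}\Big),\qquad \operatorname{Var}[\hat f_{nh}(x)]=\frac{v_f(x)}{nh}\int w^2+o\Big(\frac1{nh}\Big).$$

The variance expansion in [15] is for a fixed density and requires $nh^{1+4\beta}\to0$.

**Corollary 2.1.** *Under Condition W and with $h=n^{-1/(2\beta+1)}$, the mean squared error of $\hat f_{nh}(x)$ is $O(n^{-\gamma})$, uniformly in $f\in\mathcal F$ and $x\in\mathbb R$.*

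We now pass from the rate to the constant.

**Definition 2.2.** Suppose one observes $d\xi(u)=\theta(u)du+dW(u)$, $u\in\mathbb R$, where $W$ is a two-sided Brownian motion. Put $|\theta|_*=\max_{0\le j\le l}|\theta^{(j)}(0)|$ and $\Theta_M=\{\theta\in\mathcal H(\beta,1):|\theta|_*\le M\}$. Define
$$\rho_{\beta,M}=\inf_{\hat\theta}\sup_{\theta\in\Theta_M}\mathrm E_\theta[\hat\theta-\theta(0)]^2,\qquad\rho_\beta=\lim_{M\to\infty}\rho_{\beta,M}.$$

The limit exists by monotonicity. It is finite, because under Condition W the estimator $\int w\,d\xi$ has bounded risk on $\mathcal H(\beta,1)$. It is positive, because the zero function and a small bump give equivalent laws.

**Theorem 2.1.** *Fix $\lambda,\beta,L>0$ and $x\in\mathbb R$, and put $\mathcal C(f)=\rho_\beta L^{2/(2\beta+1)}v_f(x)^\gamma$.*

*(i) There are estimators $f_n^*(x)$, depending on $\lambda,\beta,L$, such that*
$$\limsup_{n\to\infty}\ \sup_{f\in\mathcal F}\Big(n^\gamma\,\mathrm E_f[f_n^*(x)-f(x)]^2-\mathcal C(f)\Big)\le0 .$$

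*(ii) Let $\mathcal U$ be a nonempty subset of $\mathcal F$ that is relatively open for the supremum norm, for instance $\mathcal F$ itself. With the infimum taken over all estimators,*
$$\lim_{n\to\infty}n^\gamma\inf_{f_n}\sup_{f\in\mathcal U}\mathrm E_f[f_n(x)-f(x)]^2=\sup_{f\in\mathcal U}\mathcal C(f).$$

*Both statements also hold for a direct sample $Y_1,\dots,Y_n$, with $f(x)$ in place of $v_f(x)$.*

Shrinking $\mathcal U$ to a point shows that the variance factor $v_f(x)$ found in [15] cannot be improved, in the local minimax sense, at any density. The estimator $f_n^*$ is a nonlinear function of finitely many estimates of the form (1.2). That linear estimators can be improved in problems of this kind was shown by Sacks and Strawderman [14].

For $\beta=2$, the smoothness considered in [16], we can find the least favourable density at the origin. Put
$$S(t)=\frac{\sin t}{t}\Big(\frac{\sin(t/2)}{t/2}\Big)^2,\qquad\kappa(\lambda)=\frac{e^\lambda-1}{\pi\lambda^2}\int_{-\infty}^\infty\big(e^{\lambda S(t)}-1\big)dt .$$

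**Corollary 2.2.** *Let $\beta=2$. For every $\lambda>0$ and $x\in\mathbb R$,*
$$\lim_{n\to\infty}n^{4/5}\inf_{f_n}\sup_{f\in\mathcal F}\mathrm E_f[f_n(x)-f(x)]^2\le4^{-4/15}\rho_2L^{2/3}\kappa(\lambda)^{4/5},$$
*with equality at $x=0$. At that point the minimax risk is asymptotically equal to the one for $\lfloor n/\kappa(\lambda)\rfloor$ direct observations.*

**Remark 2.1.** We have $\kappa(\lambda)\to1$ as $\lambda\to0$. Laplace's method gives $\kappa(\lambda)\sim2\pi^{-1/2}\lambda^{-5/2}e^{2\lambda}$ as $\lambda\to\infty$.

Asymptotic normality of $\hat f_{nh}$ also holds uniformly.

**Theorem 2.2.** *Assume Conditions F, W and H, and let $c>0$. Then*
$$\frac{\hat f_{nh}(x)-\mathrm E[\hat f_{nh}(x)]}{\sqrt{\operatorname{Var}[\hat f_{nh}(x)]}}\longrightarrow N(0,1)$$
*in Kolmogorov distance, uniformly over $f\in\mathcal F$ and $x$ with $g_f(x)\ge c$. If $nh^{2\beta+1}\to0$, the expectation may be replaced by $f(x)$.*

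## 3. Unknown intensity and numerical aspects

Suppose that $\lambda$ is only known to lie in $[\lambda_0,\Lambda]\subset(0,\infty)$. Let $\hat\lambda$ be the projection of $\log(T_n/(T_n-n))\in(0,\infty]$ on this interval. In Steps 1 and 2, replace $\lambda$ by $\hat\lambda$ and $a$ by $\hat a=e^{\hat\lambda}-1$.

**Proposition 3.1.** *For the modified estimator, (2.1) holds with $C$ depending only on $\lambda_0,\Lambda,w$. Proposition 2.2 holds with an extra bias term $O(n^{-1/2})$. Corollary 2.1 and Theorem 2.2 are unchanged. Theorem 2.1(i) holds with estimators that depend on $\lambda_0,\Lambda$ instead of $\lambda$.*

Thus not knowing $\lambda$ leaves the exact constant unchanged.

Our results are theoretical, and we report no simulations. Step 2 is a single Fourier inversion. Step 1 is a nonconvex problem, for which we give no efficient algorithm. The nonlinear function in $f_n^*$ is obtained from a minimax theorem and is not explicit.

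## 4. Proofs

**Proof of Lemma 2.1.** Put $z=\phi_{\nu_1}-\phi_{\nu_2}$ and $\mu=(\nu_1-\nu_2)/(2\pi)$. The total variation of $\mu$ is at most $k/8$. Let
$$U(t)=\frac{\operatorname{Im}z(t)}{2\pi}=\int\sin(ty)\,\mu(dy),$$
and let $R(t)$ be the integer nearest to $U(t)$, with ties rounded towards zero. Then $R$ is odd and $|R|\le2|U|\le k/4$. Since
$$|e^{\phi_{\nu_1}}-e^{\phi_{\nu_2}}|^2=4e^{\operatorname{Re}(\phi_{\nu_1}+\phi_{\nu_2})}\Big(\sinh^2\frac{\operatorname{Re}z}2+\sin^2\frac{\operatorname{Im}z}2\Big),$$
we have
$$2\pi|U-R|\le|z-2\pi iR|\le\frac\pi2e^\Lambda|e^{\phi_{\nu_1}}-e^{\phi_{\nu_2}}|.$$
It is therefore enough to prove that
$$\|R\|_\tau\le9k^24^k\varepsilon,\qquad\text{where }\varepsilon=\|U-R\|_{2\tau}.\tag{4.1}$$

We first bound the second differences of $R$. Let
$$A_du(t)=\tfrac14u(t-d)+\tfrac12u(t)+\tfrac14u(t+d),\qquad D_d=I-A_d .$$
Both $\|A_du\|_s$ and $\|D_du\|_s$ are at most $\|u\|_{s+|d|}$. The map $d\mapsto\|D_dR\|_s$ vanishes at zero and is continuous, because translation is continuous in $L^2_{loc}$. Put
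$$\omega=\max_{|d|\le\tau/k}\|D_dR\|_\tau,\qquad\omega_j=4^{1-j}\omega,\qquad\tau_j=\tau+(j-1)\tau/k .$$
By the intermediate value theorem, for $j=1,\dots,k$ there is $|d_j|\le\tau/k$ with $\|D_{d_j}R\|_{\tau_j}=\omega_j$. Write $A_j,D_j$ for $A_{d_j},D_{d_j}$, and let $G_j=D_jA_{j+1}\cdots A_kU$.

The operator $A_j$ multiplies $\sin(ty)$ by $m_j(y)=\cos^2(d_jy/2)\in[0,1]$. Hence, by telescoping,
$$\sum_{j=1}^k\sup_t|G_j(t)|\le\int\sum_{j=1}^k(1-m_j)m_{j+1}\cdots m_k\,d|\mu|\le\frac k8 .$$
Choose $j$ with $\sup|G_j|\le1/8$. Since $D_jR$ takes values in $\frac14\mathbb Z$, we have $|D_jR-G_j|\ge|D_jR|/2$ everywhere. On the other hand,
$$D_jR-G_j=\sum_{i=j+1}^kD_jA_{j+1}\cdots A_{i-1}D_iR+D_jA_{j+1}\cdots A_k(R-U).$$
In the norm $\|\cdot\|_{\tau_j}$, the $i$th summand is at most $\|D_iR\|_{\tau_i}=\omega_i$, and the last term is at most $\varepsilon$. Thus $\omega_j/2\le\omega_j/3+\varepsilon$, which gives
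$$\omega\le6\cdot4^{k-1}\varepsilon.\tag{4.2}$$

Next let $t,t+y\in[-\tau,\tau]$ and $d=y/(2k)$, so that $|d|\le\tau/k$. Suppose that $D_dR(t+id)=0$ for $1\le i<2k$. Then $R(t+id)$, $0\le i\le2k$, is an integer arithmetic progression whose ends differ by at most $k/2$, so it is constant. Otherwise one of these second differences has modulus at least $1/4$. In both cases
$$|R(t)-R(t+y)|\le2k\sum_{i=1}^{2k-1}|D_dR(t+id)| .$$
For fixed $y$, the $L^2$ norm of the right side over the admissible $t$ is at most $4k^2\omega$. Since $R$ is odd, Jensen's inequality gives
$$\|R\|_\tau^2\le\frac1{2\tau}\iint_{[-\tau,\tau]^2}|R(t)-R(s)|^2ds\,dt\le2(4k^2\omega)^2 .$$
Together with (4.2), this proves (4.1). ∎

**Proof of Proposition 2.1.** Let $J=\|\phi_{emp}-\phi_g\|_{2/h}^2+(nh)^{-1}$. Since $\mathrm E|\phi_{emp}(t)-\phi_g(t)|^8\le Cn^{-4}$, Minkowski's inequality gives $(\mathrm E[J^4])^{1/4}\le C/(nh)$.

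The list in Step 1 is weakly dense. By dominated convergence, the infimum there is at most $\|e^{\lambda\phi_f}-\psi_n\|_{2/h}$. Hence $\|e^{\lambda\tilde\phi}-e^{\lambda\phi_f}\|_{2/h}^2\le CJ$. Put
$$z=\lambda(\tilde\phi-\phi_f),\qquad\eta=\psi_ne^{-\lambda\phi_f}-1=ae^{-\lambda\phi_f}(\phi_{emp}-\phi_g).$$
By Lemma 2.1, $\|z\|_{1/h}^2+\|\eta\|_{1/h}^2\le CJ$. From (1.2),
$$\lambda\hat\phi-\lambda\phi_f=\eta+(e^{-z}-1+z)+\eta(e^{-z}-1).\tag{4.3}$$
Because $|z|\le2\lambda$, the last two terms are together at most $e^{2\lambda}(|z|^2+|\eta|^2)$ in modulus. Their contribution to $\hat f_{nh}(x)$ is therefore at most $CJ$.

We have $e^{-\lambda\phi_f}=1+\phi_q$, where $q=\sum_{k\ge1}(-\lambda)^kf^{*k}/k!$ satisfies $\|q\|_\infty\le a\|f\|_\infty$. With $\Delta=g_{nh}-\mathrm E[g_{nh}]$, the contribution of $\eta$ is $(a/\lambda)(\Delta+q*\Delta)(x)$. Finally, $q*\Delta(x)$ is a centred average of independent variables bounded by $\|q\|_\infty\int|w|$. Its fourth moment is at most $C\|f\|_\infty^4n^{-2}$. Both assertions follow. ∎

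Let $\mathcal K$ be the space of real Schwartz functions with compactly supported Fourier transform. Fix $K_0\in\mathcal K$ with $\phi_{K_0}=1$ near zero, and write $\langle\cdot,\cdot\rangle$ for the integral of a product.

**Proof of Proposition 2.2 and Corollary 2.1.** Taylor's formula gives $\|w_h*f-f\|_\infty\le Ch^\beta$ on $\mathcal F$. With Proposition 2.1 this proves the bias bound.

The same approximation holds for the kernel $K_0$. For each fixed $h$, the functions $(K_0)_h*f$ are bounded and Lipschitz, uniformly in $f$. Hence $\mathcal F$ is uniformly bounded and uniformly equicontinuous. So is $\{g_f:f\in\mathcal F\}$, because $g_f$ is a mixture of translates of $f$. It follows that, uniformly,
$$nh\operatorname{Var}[g_{nh}(x)]=\int w(u)^2g(x-hu)du+O(h)=g(x)\int w^2+o(1).$$
By (2.1), $nh\,\mathrm E[r_{nh}(x)^2]\to0$ uniformly. The Cauchy–Schwarz inequality now gives the variance expansion. The corollary follows by adding the squared bias and the variance. ∎

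We record two further consequences. If $K\in\mathcal K$ and $\phi_K$ is supported in $[-s,s]$, let $\hat f_{nh}[K]$ be the estimate (1.2) at $x$ with kernel $s^{-1}K(\cdot/s)$ and bandwidth $h/s$. Put
$$E_{nh}[K]=\sqrt{nh}\Big(\hat f_{nh}[K]-\int K(u)f(x-hu)du\Big).$$
By Proposition 2.1, this is a sum of independent centred variables of size $O((nh)^{-1/2})$, plus a remainder that tends to zero in $L^4$ under Condition H. The covariances are computed as above. Therefore
$$\sup_{f\in\mathcal F}\mathrm E_f\big[E_{nh}[K]^4\big]=O(1).\tag{4.4}$$
Moreover, along any sequence of densities in $\mathcal F$ and of points for which $v_f(x)\to v\ge0$, Lindeberg's theorem gives
$$\big(E_{nh}[K_i]\big)_{i\le m}\xrightarrow{\mathcal D}N(0,v\Gamma),\qquad\Gamma_{ij}=\langle K_i,K_j\rangle.\tag{4.5}$$

The proof of Theorem 2.1 needs two more lemmas. The first allows us to cut off a function with almost no increase of its Hölder constant.

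**Lemma 4.1.** *For every $\varepsilon>0$ there is a smooth, compactly supported $\chi:\mathbb R\to[0,1]$, equal to one near zero, with the following property. Let $B>0$ and $p\in\mathcal H(\beta,B)$, let $P$ be the Taylor polynomial of $p$ of degree $l$ at zero, and let $\chi_V=\chi(\cdot/V)$. Then $\mathcal H(\beta,(1+\varepsilon)B)$ contains*

*(i) $\chi_VP+(1-\chi_V)p$, for every $V>0$;*

*(ii) $\chi_Vp$, for all $V$ above a threshold that depends on $p$ only through $B$ and a bound on $|p|_*$.*

**Proof.** Take $\chi(u)=\sigma(\delta\log|u|)$, where $\sigma$ is smooth and nonincreasing, equals one on $(-\infty,0]$, and vanishes on $[1,\infty)$. Let $\zeta$ be $\chi_V$ or $1-\chi_V$. Then $\zeta$ is even and $|u^j\zeta^{(j)}(u)|\le C\delta$ for $1\le j\le l+1$.

Put $\alpha=\beta-l$ and $p_0=p-P$, so that $|p_0^{(j)}(u)|\le B|u|^{\beta-j}$ for $j\le l$. By Leibniz's rule, $(\zeta p_0)^{(l)}-\zeta p_0^{(l)}$ has derivative bounded by $C\delta B|u|^{\alpha-1}$. It is therefore $\alpha$-Hölder with constant $C\delta B$. For $0<|y|\le|z|$,
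$$|\zeta(z)p_0^{(l)}(z)-\zeta(y)p_0^{(l)}(y)|\le B|z-y|^\alpha+C\delta B|y|^\alpha\log\frac{|z|}{|y|}\le(1+C\delta)B|z-y|^\alpha,$$
where we used $\log r\le(r^\alpha-1)/\alpha$. Thus $\zeta p_0\in\mathcal H(\beta,(1+C\delta)B)$. For small $\delta$ this proves (i). For (ii), note in addition that $u^j\chi_V(u)$ has Hölder constant $CV^{j-\beta}$, which tends to zero for $j\le l$. ∎

**Lemma 4.2.** *In the model of Definition 2.2, write $\xi(K)=\int K\,d\xi$, and let $\varepsilon>0$.*

*(i) For every $M$ there are $K_1,\dots,K_m\in\mathcal K$ and a Lipschitz function $\Psi:\mathbb R^m\to[-M,M]$ such that $\Psi(\xi(K_1),\dots,\xi(K_m))$ has risk at most $\rho_\beta+\varepsilon$ on $\Theta_M$.*

*(ii) There is a prior on finitely many compactly supported functions in $\mathcal H(\beta,1+\varepsilon)$, each with integral zero, whose Bayes risk is at least $\rho_\beta-\varepsilon$.*

**Proof.** By the Arzelà–Ascoli theorem, $\Theta_M$ is compact for locally uniform convergence. Its members obey a common polynomial bound. Let $\mathcal T$ be the convex set of estimators of the form in (i), with $m$, the $K_i$ and $\Psi$ arbitrary. Their risk $r(T,\theta)$ is convex in $T$ and continuous in $\theta$.

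Fan's theorem [5] allows an infimum and a maximum to be interchanged for a function that is convex in the first variable, and concave and continuous in a second variable ranging over a compact convex set. Applied to priors on $\Theta_M$, it gives a prior $\Pi$ with
$$\inf_{T\in\mathcal T}\max_{\theta\in\Theta_M}r(T,\theta)=\inf_{T\in\mathcal T}\int r(T,\theta)\,\Pi(d\theta).\tag{4.6}$$
Some sequence $(K_i)$ in $\mathcal K$ is dense in the Schwartz space, and the variables $\xi(K_i)$ generate the $\sigma$-field of $\xi$. By martingale convergence and the density of Lipschitz functions, the posterior mean of $\theta(0)$ is an $L^2$ limit of members of $\mathcal T$. So the right side of (4.6) is the Bayes risk of $\Pi$, which is at most $\rho_{\beta,M}$. The left side is at least $\rho_{\beta,M}$. Both sides therefore equal $\rho_{\beta,M}$, and (i) follows.

For (ii), choose $M$ with $\rho_{\beta,M}>\rho_\beta-\varepsilon/2$. By Lemma 4.1(ii), there is a cutoff $\chi_V$ with $\chi_V\theta\in\mathcal H(\beta,1+\varepsilon/2)$ for all $\theta\in\Theta_M$. If $W'$ is an independent Brownian motion, then $\chi_Vd\xi+(1-\chi_V^2)^{1/2}dW'$ is an observation with drift $\chi_V\theta$. Since $\chi_V(0)=1$, replacing $\theta$ by $\chi_V\theta$ does not decrease the Bayes risk.

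Now round these functions to a fine finite net, chosen among them, in the supremum norm. From each resulting $\theta$ subtract $(\int\theta)\,s^{-1}\vartheta(\cdot/s)$, where $\vartheta$ is a smooth compactly supported density and $s$ is large. The new functions have integral zero and lie in $\mathcal H(\beta,1+\varepsilon)$. The two operations change each drift arbitrarily little in $L^2$ and at zero. Hence they change the law of $\xi$ arbitrarily little in total variation. As the parameters $\theta(0)$ are bounded, the Bayes risk can be made to change by less than $\varepsilon/2$. ∎

**Proof of Theorem 2.1(i).** Fix $\varepsilon\in(0,1/2)$, and split the sample into parts of sizes $n_1=\lceil\varepsilon n\rceil$ and $n_2=n-n_1$. Put $h_0=n^{-1/(2\beta+1)}$ and $\bar v=\sup_{\mathcal F}v_f(x)<\infty$.

We use the first part to localize the problem. Let $\sum_{j\le l}c_jy^j$ be the Taylor polynomial of $y\mapsto f(x-y)$ at zero. The functions $H_j=(-1)^jK_0^{(j)}/j!$ belong to $\mathcal K$ and satisfy $\int u^iH_j(u)du=1_{\{i=j\}}$. Set
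$$\hat c_j=h_0^{-j}\hat f_{n_1h_0}[H_j],\qquad\hat P(y)=\sum_{j\le l}\hat c_jy^j .$$
By Taylor's formula and (4.4),
$$\mathrm E|\hat c_j-c_j|^4\le C_\varepsilon h_0^{4(\beta-j)}.\tag{4.7}$$
Let $\hat v$ be the projection on $[0,\bar v]$ of $(a/\lambda)^2g_{n_1h_0}(x)$, computed with the kernel $K_0$. It is uniformly consistent. So there are $\delta_n\to0$ such that the event $\Omega_n=\{|\hat v-v_f(x)|\le\delta_n\}$ has probability tending to one, uniformly on $\mathcal F$. Define
$$h=\Big(\frac{\hat v+\varepsilon}{L^2n_2}\Big)^{1/(2\beta+1)},\qquad b=Lh^\beta,\qquad\theta(u)=\frac{f(x-hu)-\hat P(hu)}{b}.$$
Then $\theta\in\mathcal H(\beta,1)$ and $b^2n_2h=\hat v+\varepsilon$. The ratio $h/h_0$ lies between positive constants depending on $\varepsilon$, so (4.7) gives $\mathrm E|\theta|_*^4\le C'_\varepsilon$. Choose $M$ with $4C'_\varepsilon/M^2\le\varepsilon$, and take $K_1,\dots,K_m$ and $\Psi$ from Lemma 4.2(i).

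Let $\zeta\sim N(0,\Gamma)$ be independent of the data. From the second part of the sample compute
$$y_i=\frac{\hat f_{n_2h}[K_i]-\int K_i(u)\hat P(hu)du}{b}+\sqrt{\frac{\varepsilon}{\hat v+\varepsilon}}\;\zeta_i ,$$
and estimate $f(x)$ by $f_{n,\varepsilon}=\hat P(0)+b\Psi(y)$. The error is $b(\Psi(y)-\theta(0))$, and
$$y_i-\langle K_i,\theta\rangle=\frac{E_{n_2h}[K_i]+\sqrt\varepsilon\,\zeta_i}{\sqrt{\hat v+\varepsilon}}.\tag{4.8}$$

Condition on the first part of the sample, which fixes $h$ and $\theta$. The law of the vector (4.8) tends to $N(0,\Gamma)$ in the bounded Lipschitz metric, uniformly over $f\in\mathcal F$ and outcomes in $\Omega_n$. Indeed, any sequence violating this has a subsequence along which $v_f(x)$ converges, contradicting (4.5). The limit is the law of $(\xi(K_i)-\langle K_i,\theta\rangle)_i$.

We bound the loss $(\Psi(y)-\theta(0))^2$ on three events.

- On $\Omega_n\cap\{|\theta|_*\le M\}$, it is a bounded Lipschitz function of (4.8), with fixed constants. Its conditional mean is at most $\rho_\beta+\varepsilon+o(1)$.
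- On $\Omega_n^c\cap\{|\theta|_*\le M\}$, it is at most $4M^2$, so this event contributes $o(1)$.
- On $\{|\theta|_*>M\}$, it is at most $4|\theta|_*^2$, so this event contributes at most $4C'_\varepsilon/M^2\le\varepsilon$.

Since $b^2=L^{2/(2\beta+1)}((\hat v+\varepsilon)/n_2)^\gamma$, we obtain, uniformly on $\mathcal F$,
$$n^\gamma\mathrm E[f_{n,\varepsilon}-f(x)]^2\le\frac{L^{2/(2\beta+1)}}{(1-\varepsilon)^\gamma}\Big((v_f(x)+\varepsilon)^\gamma(\rho_\beta+\varepsilon)+(\bar v+\varepsilon)^\gamma\varepsilon\Big)+o(1).$$
As $\varepsilon\to0$, the main term tends to $\mathcal C(f)$ uniformly. Let $\varepsilon=\varepsilon_n\to0$ sufficiently slowly, and let $f_n^*(x)$ be the average of $f_{n,\varepsilon_n}$ over $\zeta$. By Jensen's inequality, averaging does not increase the risk. ∎

**Proof of Theorem 2.1(ii).** The upper bound follows from (i). For the lower bound, call $f_0\in\mathcal F$ *regular* if

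- (a) $f_0\in\mathcal H(\beta,L_0)$ for some $L_0<L$;
- (b) $f_0$ is a polynomial of degree at most $l$ on an open interval $I$ containing $x$;
- (c) $e^{c|y|}f_0(y)$ is bounded away from zero and infinity for some $c>0$.

We first show that regular densities are dense in $\mathcal F$. Let $f\in\mathcal F$ and $\delta\in(0,1)$, and apply Lemma 4.1 with the origin moved to $x$. Being uniformly continuous, $f$ vanishes at infinity. Cut it off as in Lemma 4.1(ii) and normalize. This gives a compactly supported density $f_1\in\mathcal H(\beta,(1+\delta/4)L)$ with $\|f_1-f\|_\infty\le\delta$.

Next let $f_2=(1-\delta)f_1+\delta p$, where $p\le1$ is a logistic density wide enough to lie in $\mathcal H(\beta,L/2)$. Then $f_2$ satisfies (c) and lies in $\mathcal H(\beta,(1-\delta/4)L)$. Finally, apply Lemma 4.1(i) to $f_2$ with small $\varepsilon$ and $V$, and normalize. Because $f_2(x)>0$, the result is positive. It is regular and within $C\delta$ of $f$.

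The inequality $\|f^{*k}-f_0^{*k}\|_\infty\le k\|f-f_0\|_\infty$ shows that $\mathcal C$ is continuous. It therefore suffices to prove the lower bound $\mathcal C(f_0)$ for each regular $f_0\in\mathcal U$.

Let $\varepsilon>0$, and let $\theta_i$ and $\pi_i$ be the atoms and weights of the prior in Lemma 4.2(ii). Put $L'=L/(1+2\varepsilon)$, define $h$ by $L'^2nh^{2\beta+1}=v_{f_0}(x)$, and set
$$u_i(y)=L'h^\beta\theta_i\Big(\frac{y-x}h\Big),\qquad f_{ni}=f_0+u_i .$$
For large $n$ these are densities, and they lie in $\mathcal H(\beta,L)$. To check the Hölder inequality, take two points. If both are in $I$, only $u_i$ contributes. If neither is in the support of $u_i$, only $f_0$ contributes. Otherwise their distance is bounded below, and $\|u_i^{(l)}\|_\infty\to0$, so the Hölder ratio is at most $L_0+o(1)$. Thus $f_{ni}\in\mathcal U$ for large $n$.

Let $g_0$ and $g_{ni}$ be the corresponding densities of the observations. By (1.1),
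$$g_{ni}-g_0=\frac1ae_i+e_i*g_0,\qquad e_i=\sum_{k\ge1}\frac{\lambda^k}{k!}u_i^{*k}.$$
By (c), $f_0(y-s)\le Cf_0(y)$ for $|s|\le|x|+1$ and all $y$. The mixture $g_0$ inherits this inequality, so $|u_i|*g_0\le Ch^{\beta+1}g_0$. Also $|u_i|\le Ch^\beta g_0$. Iterating these two bounds gives, uniformly on $\mathbb R$,
$$s_i:=\frac{g_{ni}}{g_0}-1=\frac\lambda a\,\frac{u_i}{g_0}+O(h^{\beta+1}).$$
Consequently $\|s_i\|_\infty\to0$, $\int s_ig_0=0$, and
$$n\int s_is_jg_0=\frac{n\lambda^2}{a^2}\int\frac{u_iu_j}{g_0}+O(nh^{2\beta+2})\longrightarrow\langle\theta_i,\theta_j\rangle .$$
Under $f_0$, the sum $\sum_js_i(Z_j)^2$ tends in probability to $\langle\theta_i,\theta_i\rangle$, since its variance is $O(\|s_i\|_\infty^2)$. Expand the logarithm and apply Lindeberg's theorem. The likelihood ratios $\ell_{ni}=\prod_j(1+s_i(Z_j))$ then converge jointly in law to
$$\ell_i=\exp\Big(\int\theta_i\,dW-\tfrac12\langle\theta_i,\theta_i\rangle\Big).$$
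These are the likelihood ratios of the white noise model.

The function $\Phi(\ell)=\min_t\sum_i\pi_i\ell_i(t-\theta_i(0))^2$ is continuous and nonnegative. The Bayes risk for estimating $f_{ni}(x)$ equals $(L'h^\beta)^2\,\mathrm E_{f_0}[\Phi(\ell_n)]$. The positions of the zero observations do not affect it, as they are independent of the $Z_j$ and their law does not depend on $f$. By Fatou's lemma and Lemma 4.2(ii),
$$\liminf_n\mathrm E_{f_0}[\Phi(\ell_n)]\ge\mathrm E[\Phi(\ell)]\ge\rho_\beta-\varepsilon .$$
Since $n^\gamma(L'h^\beta)^2=L'^{\,2/(2\beta+1)}v_{f_0}(x)^\gamma$, letting $\varepsilon\to0$ gives the lower bound.

For a direct sample, use the ordinary kernel estimator and replace $g$ by $f$ and $a/\lambda$ by one. Then $r_{nh}=0$ and $s_i=u_i/f_0$, and both parts of the proof apply unchanged. ∎

**Proof of Corollary 2.2.** Let $b=(2L)^{-1/3}$, and let $f_*$ be the density of $b(U_1+U_2/2+U_3/2)$, with the $U_i$ independent and uniform on $[-1,1]$. Then $\phi_{f_*}(t)=S(bt)$. Also $f_*''=-L$ on $\{|y|<b\}$ and $f_*''=L$ on $\{b<|y|<2b\}$. So $f_*\in\mathcal F$, and its maximum is $B_*=f_*(0)=1/(2b)=(L/4)^{1/3}$. We claim that
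$$f^{*k}(x)\le f_*^{*k}(0)\qquad\text{for all }f\in\mathcal F,\ k\ge1,\ x\in\mathbb R.\tag{4.9}$$

Let $B=\max f$, and let $m(y)$ and $m_*(y)$ be the measures of $\{f>y\}$ and $\{f_*>y\}$. Since $0\le f\le B$ and $f'$ is $L$-Lipschitz, $|f'|\le\sigma_B(f)$, where $\sigma_B(y)=(2L\min(y,B-y))^{1/2}$. The density crosses every level in $(0,B)$ at least twice. Hence, for $0<y_1<y_2<B$,
$$m(y_1)-m(y_2)\ge2\int_{y_1}^{y_2}\frac{dy}{\sigma_B(y)},$$
with equality when $f=f_*$. Let $y_2\uparrow B$ and integrate over $y_1$. This gives $1\ge(B/B_*)^{3/2}$, so $B\le B_*$ and $\sigma_B\le\sigma_{B_*}$.

Thus $m-m_*$ is nonincreasing on $(0,B)$, is nonpositive afterwards, and has integral zero. It follows that $\int(f-y)_+\le\int(f_*-y)_+$ for $y\ge0$. For a set $A$ of measure $2t$, the choice $y=f_*(t)$ yields
$$\int_Af\le2ty+\int(f_*-y)_+=\int_{-t}^tf_* .$$
Denote this relation by $f\prec f_*$.

Let $\sharp$ denote symmetric decreasing rearrangement. Riesz's inequality [10, Theorem 3.7] gives $\int_Ap_1*p_2\le\int_{-t}^tp_1^\sharp*p_2^\sharp$ for nonnegative $p_1,p_2$. If $p\prec q$, then $\int p^\sharp u\le\int qu$ for every symmetric decreasing $u\ge0$, by integration over the level sets of $u$. Convolutions of symmetric decreasing functions are symmetric decreasing. So induction gives $f^{*k}\prec f_*^{*k}$, and shrinking $A$ to $x$ proves (4.9).

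By (4.9) and Fourier inversion,
$$\sup_{f\in\mathcal F}v_f(x)\le v_{f_*}(0)=\frac{a}{2\pi b\lambda^2}\int(e^{\lambda S(t)}-1)dt=\kappa(\lambda)B_*,$$
with equality at $x=0$. Also $\sup_{\mathcal F}f(0)=B_*$. Apply Theorem 2.1(ii) to both sampling schemes. ∎

**Proof of Theorem 2.2.** Take any sequence of admissible pairs $(f,x)$, and pass to a subsequence along which $v_f(x)\to v>0$. The argument for (4.5) shows that $\sqrt{nh}\,(\hat f_{nh}(x)-\mathrm E[\hat f_{nh}(x)])$ converges in law to $N(0,v\int w^2)$. By Proposition 2.2, $nh\operatorname{Var}[\hat f_{nh}(x)]\to v\int w^2$. The limit law is continuous, so convergence holds in Kolmogorov distance. As the sequence was arbitrary, it is uniform. If $nh^{2\beta+1}\to0$, the bias is uniformly $o((nh)^{-1/2})$, which gives the last assertion. ∎

**Proof of Proposition 3.1.** The variable $T_n-n$ is a sum of $n$ independent geometric variables with mean $1/a$, and $\hat\lambda$ is a Lipschitz function of their average. Hence $\mathrm E|\hat\lambda-\lambda|^8\le Cn^{-4}$. So $J'=J+|\hat\lambda-\lambda|^2/h$ satisfies the same moment bound as $J$.

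Comparing the fit with the true density gives $\|e^{\hat\lambda\tilde\phi}-e^{\lambda\phi_f}\|_{2/h}^2\le CJ'$. Lemma 2.1 allows unequal masses, so $z=\hat\lambda\tilde\phi-\lambda\phi_f$ satisfies $\|z\|_{1/h}^2\le CJ'$. Identity (4.3) holds with left side $\hat\lambda\hat\phi-\lambda\phi_f$ and
$$\eta=e^{-\lambda\phi_f}\big(\hat a(\phi_{emp}-\phi_g)+(\hat a-a)\phi_g\big).$$
Therefore
$$\hat\lambda\hat f_{nh}=\lambda\,w_h*f+\hat a(\Delta+q*\Delta)+(\hat a-a)\,w_h*(g+q*g)+O(J').$$
The Cauchy–Schwarz inequality in the Fourier domain gives $|\Delta+q*\Delta|\le C(J/h)^{1/2}$, and we have $|\hat\lambda-\lambda|(J/h)^{1/2}\le J'$. Dividing by $\hat\lambda$ gives
$$|r_{nh}(x)|\le C\big(J'+|\hat\lambda-\lambda|\,\|f\|_\infty+|q*\Delta(x)|\big),$$
which proves (2.1).

The separate bound on $\mathrm E[r_{nh}(x)]$ was needed only for the bias, where (2.1) now adds $O(n^{-1/2})=o((nh)^{-1/2})$. In the proof of Theorem 2.1(i), estimate $\lambda$ separately in each part of the sample, from the zeros preceding its observations. Use the first of these estimates in $\hat v$, and let $\bar v$ be the supremum of $v_f(x)$ over both $f$ and $\lambda$. The two parts remain independent and $\hat v$ remains uniformly consistent, so the proof applies as it stands. ∎
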